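# Efficiency by Design with Covariates Reported after Randomization: Attainability and Sharp Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-adaptive randomization can make the unadjusted difference in means as precise as the best adjusted estimator, but existing procedures must see a unit's covariates before assigning it. We study trials in which some covariates are reported only after assignment, and we prove a zero–one law. If the early covariates predict the mean outcome at all, one two-stage design attains the oracle variance for *all* covariates, early and late. If they do not, no equal-allocation design improves on simple randomization. The design needs no learning rate and gives valid inference with inconsistent learners. Over general models, efficiency by design requires a learned predictor whose covariance with the outcome is of larger order than $n^{-1/2}$. When the balancing target is learnable, this condition is also sufficient, up to a constant factor in the training size. We find the exact optimal limit law at the threshold. Finally, we determine the minimax imbalance of every class of late covariate functions up to one logarithm, and the exact variance inflation that balancing a late covariate must cause elsewhere.

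*Keywords:* Difference-in-means estimator; delayed covariates; learned balancing score; weak instruments; completeness.

## 1 Introduction

Covariate-adaptive randomization (CAR) uses baseline information to make treatment groups comparable. Ma et al. (2024) showed that its effect on the difference-in-means estimator passes through one function $m$, the average of the two centered conditional expectations of the potential outcomes (ACCEPO). If the imbalance of $m$ is $o_p(\sqrt n)$, the estimator attains the bound of Hahn (1998). Zhang, Ma and Xin (2026) recently reached this bound by learning $m$ in a first stage and balancing the learned score with the biased coin of Efron (1971).

These procedures evaluate the score of a unit before assigning it, which is often impossible. Emergency trials randomize before laboratory results return, biomarkers are assayed centrally, and stratification factors are corrected after enrollment. We write $X$ for the *early* covariates, known at assignment, and $W$ for the *late* covariates, which are unaffected by treatment but reported afterwards.

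Existing theory treats $W$ as unobserved. Under a design based on $X$, the imbalance of $m(X,W)$ has variance at least $nE\{\operatorname{Var}(m\mid X)\}$; see Liu and Hu (2022) and Zhang (2023, Theorem 2.3). This suggests that the information in $W$ can be used only in the analysis.

We show that it can also be used in the design, and we determine when. Our starting point is the martingale representation of Zhang, Ma and Xin (2026). Its coefficient is an instrumental-variable coefficient, with the sign of the score as the instrument. Only the instrument is needed at assignment, and the score can be entered later. Our contributions are the following.

1) We propose a two-stage design whose assignment probabilities all tend to $1/2$. The difference in means of all $n$ units attains the oracle variance for $(X,W)$ whenever $E(m\mid X)\ne0$, for any reporting delay of $o(n)$ units. When $E(m\mid X)=0$, no equal-allocation design gains anything (Theorem 4.1 and Corollary 4.1). Inference stays valid with inconsistent learners and weak instruments (Theorem 4.2).

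2) We identify how much must be known at assignment. Every design that balances $m$ uniformly over a model can be converted into a predictor whose covariance with the outcome is of larger order than $n^{-1/2}$. Our design needs nothing more from the early covariates (Theorem 4.3). At the threshold we obtain the best limit law of the imbalance among all designs (Theorem 4.4).

3) We characterize which functions can be balanced simultaneously. Up to one logarithm, the minimax imbalance of any class equals the cumulative bias of regularized instrumental-variable regression (Theorem 5.1). A closed linear space can be balanced exactly when a completeness condition holds (Corollary 5.1). We also find the exact cost to other covariates (Theorem 5.2).

Three lines of work are closest to ours. The first obtains efficiency by design and studies its limits (Bai 2022; Cytrynbaum 2026; Li and Simchi-Levi 2026; Seya et al. 2026; Zhang, Ma and Xin 2026). There the balanced covariates are known at assignment. The second concerns unobserved or misclassified covariates under CAR (Wang and Ma 2021; Liu and Hu 2022; Zhang 2023). It quantifies the imbalance that remains, whereas we remove that imbalance by feeding late reports back into the allocation. The third concerns variance inflation. Zhao and Hu (2026, Proposition 2.2) compute it for the scalar biased coin, and Zhang (2026) gives designs that avoid it. We prove that it is unavoidable for late covariates. Completeness is borrowed from Newey and Powell (2003), and other borrowed ideas are credited where they appear.

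Section 2 gives the setting and Section 3 the design. Section 4 contains the efficiency, inference and necessity results. Section 5 treats simultaneous balance, Section 6 gives examples, and Section 7 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

The units $(U_i,Y_i(1),Y_i(0))$, $i\le n$, are i.i.d. from $Q$, where $U_i=(X_i,W_i)$ takes values in a standard Borel space. Let $T_i\in\{0,1\}$ be the assignment, $Z_i=2T_i-1$ and $Y_i=Y_i(T_i)$. We estimate $\tau=E\{Y(1)-Y(0)\}$ by the difference in means $\widehat\tau=\bar Y_1-\bar Y_0$ of all $n$ units.

Put $e(a)=Y(a)-EY(a)$ and $e^\pm=\{e(1)\pm e(0)\}/2$. The ACCEPO is $m(U)=E(e^+\mid U)$. The inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ are those of $L_2(Q)$, with fitted functions held fixed. We write $\Pi h=E(h\mid X)$ and set $\operatorname{sgn}(0)=1$. For a function $t$ of $U$, define
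$$
V(t)=4\|e^+-t\|^2+4\|e^-\|^2=V^*+4\|m-t\|^2 .
$$
Here $V(0)$ is the asymptotic variance under simple randomization, and
$$
V^*=V(m)=2E\operatorname{Var}\{Y(1)\mid U\}+2E\operatorname{Var}\{Y(0)\mid U\}+\operatorname{Var}[E\{Y(1)-Y(0)\mid U\}]
$$
is Hahn's bound for the full covariate vector.

Let $\Upsilon$ be an independent uniform variable on $[0,1]$, and let $\mathcal F_i$ be generated by $\Upsilon$ and $(U_j,Z_j,Y_j)_{j\le i}$. A *design* assigns unit $i$ with
$$
P\{Z_i=1\mid\mathcal F_{i-1},U_i,Y_i(1),Y_i(0)\}=\{1+g_i(X_i)\}/2,
$$
where $g_i(x)\in[-1,1]$ is a jointly measurable function of $x$ and the history $\mathcal F_{i-1}$. The design may depend on $n$. It has *delay* $D$ if $g_i$ uses $(W_j,Y_j)$ only for $j<i-D$. It is *outcome-blind* if it uses no outcomes. Unless stated otherwise, lower bounds allow $D=0$ and any use of past outcomes.

The imbalance of $h$ is $\Delta_n(h)=\sum_{i\le n}Z_ih(U_i)$. Every design satisfies
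$$
E\{Z_ih(U_i)\mid\mathcal F_{i-1}\}=\langle g_i,h\rangle=\langle g_i,\Pi h\rangle. \tag{1}
$$
For fixed $Q$, a design has *equal allocation* if $\Delta_n(1)=O_p(\sqrt n)$ and $\Delta_n(h)=o_p(n)$ for every square-integrable $h$.

**Proposition 2.1.** *Fix $Q$ with $EY(a)^4<\infty$ for $a=0,1$ and $V^*>0$.*

*(i) Under equal allocation, there are $G_n\xrightarrow{d}N(0,V^*)$ such that*
$$
\sqrt n(\widehat\tau-\tau)=\{1+o_p(1)\}\{G_n+2n^{-1/2}\Delta_n(m)\}+o_p(1).
$$

*(ii) If $\Pi m=0$, every equal-allocation design gives $\sqrt n(\widehat\tau-\tau)\xrightarrow{d}N(0,V(0))$.*

*(iii) If the design uses neither late covariates nor outcomes, then $E\Delta_n(m)^2\ge n\|m-\Pi m\|^2$.*

In view of (i), efficiency by design means $\Delta_n(m)=o_p(\sqrt n)$. Part (iii) restates the known barrier.

## 3 Two-stage Randomization Framework

The design takes two learners, training sizes $n_0\le n_1\le n/4$, and a gain $\kappa_n\in(0,1/4]$. The first stage assigns $n_2=\lfloor n/2\rfloor+D$ units by fair coins. From the first $n_0$ units we learn a *score* $\widehat m(u)$. From the first $n_1$ units we learn an *instrument* $\widehat v(x)\in[-1,1]$. Its *edge* is
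$$
c=\langle\widehat v,m\rangle,
$$
which is its covariance with the outcome under simple randomization.

We calibrate both on the units $n/4<j\le n/2$. Let $\mathbb E$ denote the average over these units, and let $\widehat e_j$ be $Y_j$ minus the mean of its arm among them. Define
$$
v=\widehat v-\mathbb E\widehat v,\qquad \widehat f=\widehat m-\mathbb E\widehat m,\qquad
\widehat\beta\in\arg\min_{0\le\beta\le1}\mathbb E(\widehat e-\beta\widehat f)^2,
$$
$$
\widehat s=\widehat\beta\widehat f,\qquad \widehat b=\mathbb E(v\widehat s),\qquad \widehat c=\mathbb E(v\widehat e).
$$

The second stage proceeds as follows.

(a) Set $I=\mathbf 1\{\kappa_n^2\sqrt n\,|\widehat c|\ge1+\Upsilon\}$, and set $a_j=0$ for $j\le n_2$.

(b) After $i\ge n_2$ units have been assigned, compute the running imbalance
$$
\Lambda_i=\sum_{n_0<j\le i-D}\{Z_j\widehat s(U_j)-\widehat b\,a_j\}+\widehat c\sum_{j\le i}a_j. \tag{2}
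$$

(c) Put $a_{i+1}=-I\kappa_n\operatorname{sgn}(\widehat c)\operatorname{sgn}(\Lambda_i)$. Assign unit $i+1$ to treatment with probability $\{1+a_{i+1}v(X_{i+1})\}/2$.

(d) Return to (b) until enrollment ends.

The design has delay $D$ and uses no second stage outcomes. Every assignment probability lies within $\kappa_n$ of $1/2$. Because (2) includes first stage units, their imbalance is corrected too.

**Remark 3.1.** Tilting unit $j$ moves the imbalance of $m$ by $ca_j$ on average. Formula (2) records an estimate of this effect at once, before the late report arrives, as in the dead-time predictor of Smith (1957). It also subtracts the estimated effect on the learned score. This step is in the spirit of orthogonal estimation (Chernozhukov et al. 2018), and it allows the learning error to be much larger than the edge. The random threshold in (a) makes the decision to tilt insensitive to calibration noise.

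## 4 Theoretical Properties

The distribution $Q=Q_n$ may change with $n$. Theorems 4.1 and 4.2 hold along every such sequence, and are therefore uniform over distributions.

### 4.1 Efficiency with a Consistent Score

**Assumption 1.** For a constant $B$, $Ee(a)^4\le B$ for $a=0,1$, and $V^*\ge1/B$.

**Assumption 2.** $n_0=o(n)$, $D=o(n)$, $\kappa_n\to0$ and $\|\widehat m^2\|=O_p(1)$.

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold, $\|\widehat m-m\|=o_p(1)$, and $\kappa_n^2\sqrt n|c|\to\infty$ in probability. Then the design of Section 3 satisfies*
$$
\Delta_n(m)=o_p(\sqrt n),\qquad \sqrt{n/V^*}\,(\widehat\tau-\tau)\xrightarrow{d}N(0,1).
$$

The gain may vanish arbitrarily slowly, so an edge of any larger order than $n^{-1/2}$ is enough. The instrument need not be learned. One binary variable correlated with the outcome will do.

**Corollary 4.1 (zero–one law).** *Let $U$ be Euclidean and $D=o(n)$. There is one equal-allocation design with delay $D$ such that, for every fixed $Q$ as in Proposition 2.1 with $\Pi m\ne0$,*
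$$
\sqrt n(\widehat\tau-\tau)\xrightarrow{d}N(0,V^*).
$$
*If $\Pi m=0$, the limit under every equal-allocation design is $N(0,V(0))$.*

### 4.2 Inference with Arbitrary Learners

Let $f=\widehat m-\langle\widehat m,1\rangle$. Let $\beta$ minimize $\|m-\beta f\|$ over $[0,1]$, and put $s=\beta f$. We estimate the variance by
$$
\widehat V=\frac4n\sum_{i>n_0}\{Y_i-\bar Y_{T_i}-I\widehat s(U_i)\}^2 .
$$

**Theorem 4.2.** *Suppose Assumptions 1 and 2 hold, and that either $n_1=o(n)$ or $P(I=1)\to1$. Then*
$$
\widehat V-V(Is)=o_p(1),\qquad \sqrt{n/\widehat V}\,(\widehat\tau-\tau)\xrightarrow{d}N(0,1).
$$
*Moreover, $V(s)\le\min\{V(0),V(\widehat m)\}$.*

With $n_1=o(n)$, the Wald interval is thus valid without consistency of the score and without any condition on the edge. The variance $V(Is)$ never exceeds that of simple randomization. Even when there are no late covariates, the scalar biased coin lacks this last guarantee (Zhao and Hu 2026).

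### 4.3 Necessity and the Exact Threshold

Let $\mathcal Q_n$ be any sequence of models whose members satisfy Assumption 1 and $\|m\|^2\ge1/B$. We call it *weakly predictable from $N_n$ units* if some learner, given $N_n$ units assigned by fair coins, returns $\widehat v(x)\in[-1,1]$ with
$$
\sup_{Q\in\mathcal Q_n}P_Q\{\sqrt n\,|\langle\widehat v,m\rangle|\le L\}\to0\quad\text{for every }L<\infty .
$$

**Theorem 4.3.** *(i) If some design has $\Delta_n(m)=o_p(\sqrt n)$ uniformly over $\mathcal Q_n$, then $\mathcal Q_n$ is weakly predictable from $4n$ units.*

*(ii) Suppose $\mathcal Q_n$ is weakly predictable from $\lfloor n/4\rfloor$ units. Suppose also that a score learned from $o(n)$ units has $\|\widehat m-m\|=o_p(1)$ and $\|\widehat m^2\|=O_p(1)$ uniformly. Then, for any $D=o(n)$ and a suitable $\kappa_n$, the conclusions of Theorem 4.1 hold uniformly over $\mathcal Q_n$.*

When $Q$ is known, the largest possible edge is $E|\Pi m|$. The next result solves the case in which it is of order $n^{-1/2}$. Taking $\kappa=1$ covers all designs.

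**Theorem 4.4.** *Suppose Assumption 1 holds, $\|m\|^2\ge1/B$, and $\sqrt n\,E|\Pi m|/\|m\|\to\lambda\in[0,\infty)$. Fix $\kappa\in(0,1]$. Every design with $|g_i|\le\kappa$, even one that depends on $Q_n$, satisfies*
$$
\limsup_n P\{|\Delta_n(m)|\le z\sqrt n\,\|m\|\}\le\Phi(z+\kappa\lambda)-e^{-2\kappa\lambda z}\Phi(\kappa\lambda-z),\qquad z>0. \tag{3}
$$
*For the coin $g_i=-\kappa\operatorname{sgn}\{\Delta_{i-1}(m)\}\operatorname{sgn}(\Pi m)$, the probability converges to the right side for every $z>0$.*

**Remark 4.1.** This coin is the discrete counterpart of the bang-bang control of Beneš (1974). The law in (3) is that of $\sup_{u\le1}(B_u-\kappa\lambda u)$ for a standard Brownian motion $(B_u)$. Its second moment is at most $1/(2\kappa^2\lambda^2)$, the value for an infinite horizon. For illustration, take $n=1000$, $\kappa=0.8$, and a symmetric binary $X$ whose correlation with $m$ is $0.2$. Stratification on $X$ leaves 96% of the variance of $\Delta_n(m)$. The limit law leaves less than 2%.

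## 5 Extensions

We now ask what can be balanced simultaneously. In this section the law of $U$ is known to the designer, and $D=0$ unless stated otherwise.

### 5.1 Balancing a Class of Functions

For an integer $k\ge0$, let $\mathcal R_k$ be the set of measurable kernels $R(u,x)$ with
$$
|R(u,x)|\le k,\qquad \sup_xE\{R(U,x)^2\}\le k .
$$
A kernel acts by $(Rh)(u)=E\{R(u,X)h(U)\}$. The result depends on $h$ only through $\Pi h$. Thus $Rh$ is an instrumental-variable reconstruction of $h$, and $k$ limits how much it amplifies noise. For a class $\mathcal H$, define
$$
\omega_n(\mathcal H)=\inf_{R_k\in\mathcal R_k,\ 0\le k<n}\ \sup_{h\in\mathcal H}\ \sum_{k=0}^{n-1}\|h-R_kh\|^2 .
$$

**Theorem 5.1.** *Let $\kappa\in(0,1]$ and $L=\lceil17\kappa^{-2}\log(2n)\rceil$.*

*(i) For every design there are $R_k\in\mathcal R_k$ such that, for all square-integrable $h$,*
$$
\sum_{k<n}\|h-R_kh\|^2\le4E\Delta_n(h)^2+4\|h\|^2 .
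$$

*(ii) For any $R_k\in\mathcal R_k$ there is an outcome-blind design with $|g_i|\le\kappa$ such that, for all square-integrable $h$, $E\Delta_n(h)=0$ and*
$$
\{E\Delta_n(h)^2\}^{1/2}\le\Big\{\sum_{k<n}\|h-R_{\lfloor k/L\rfloor}h\|^2\Big\}^{1/2}+\|h\| .
$$

*Consequently, for every class $\mathcal H$,*
$$
\tfrac14\omega_n(\mathcal H)-\sup_{\mathcal H}\|h\|^2\ \le\ \inf_{\rm designs}\sup_{\mathcal H}E\Delta_n(h)^2\ \le\ 4L\,\omega_n(\mathcal H).
$$

The index $k$ counts the units still to be enrolled. The theorem says that $k$ future units can cancel the part $R_kh$ of the current unit's contribution, and essentially no more.

**Corollary 5.1 (completeness).** *Fix the law of $U$, a closed linear space $\mathcal H$ of square-integrable functions of $U$, and $D=o(n)$. Some outcome-blind design with delay $D$ has $\Delta_n(h)=o_p(\sqrt n)$ for every $h\in\mathcal H$ if and only if*
$$
h\in\mathcal H\ \text{ and }\ E(h\mid X)=0\quad\Longrightarrow\quad h=0 .
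$$

**Remark 5.1.** Let $h\ne0$ have $\Pi h=0$. By Corollary 5.1, no outcome-blind design balances both $m$ and $m+\epsilon h$, however small $\epsilon>0$ is. Learning from outcomes is therefore indispensable in Corollary 4.1.

### 5.2 The Cost to Other Covariates

Late covariates are balanced by creating a compensating imbalance in early ones. The next theorem gives the exact trade-off.

**Theorem 5.2.** *Let $\|h\|=1$ and $r=\|\Pi h\|\in(0,1)$. If a design has $E\Delta_n(t)^2\le Kn\|t\|^2$ for every square-integrable function $t$ of $U$, then $K\ge1$ and*
$$
n^{-1}E\Delta_n(h)^2\ge\big(\sqrt{1-r^2}-r\sqrt{K-1}\big)_+^2. \tag{4}
$$
*For a fixed law of $U$, bounded $h$ and $1\le K\le r^{-2}$, an outcome-blind design attains (4) up to $o(1)$, with inflation factor at most $K+o(1)$.*

At $K=1$, (4) is the barrier of Proposition 2.1(iii). That barrier is therefore the price of forbidding variance inflation. Full balance requires $K=r^{-2}$. This factor is about $1.23$ for a symmetric binary covariate misreported 5% of the time. It is $25$ in the setting of Remark 4.1. With a weak instrument, the gain for the primary outcome can thus be costly for secondary outcomes.

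## 6 Examples

The first examples concern a covariate $W$ that is measured with error at enrollment. We keep the conventions of Section 5.

**Proposition 6.1.** *(i) Let $X,W\in\{1,\dots,J\}$, and let the matrix $A_{xw}=P(X=x,W=w)$ be invertible. Some outcome-blind design gives every true stratum a mean squared imbalance of $O(\log n)$.*

*(ii) Let $\Pi\varphi_j=r_j\psi_j$, where $\{\varphi_j(W)\}$ and $\{\psi_j(X)\}$ are uniformly bounded orthonormal systems and $r_j\asymp j^{-a}$. Let $\mathcal H=\{\sum\theta_j\varphi_j:\sum j^{2\alpha}\theta_j^2\le1\}$, with $0<2\alpha<2a+1$. Then*
$$
\omega_n(\mathcal H)/n\asymp n^{-2\alpha/(2a+1)} .
$$

The next examples have many early covariates whose relation to $W$ is unknown. Let $Y(a)=\tau a+W+\varepsilon$, with $\varepsilon$ an independent standard normal variable, so that $m=W$. The parameters $p$ and $r$ may depend on $n$.

**Proposition 6.2.** *(i) Let $X\sim N(0,I_p)$ and $W\mid X\sim N(\theta^\top X,1-r^2)$, where $\theta$ is unknown and $|\theta|^2=r^2\le1/2$. Uniform efficiency by design is possible if and only if $nr^2/\sqrt p\to\infty$.*

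*(ii) Let $X$ be uniform on an even number $p$ of categories. Let $W=\chi(X)$ for an unknown $\pm1$-valued function $\chi$ with mean zero. Uniform efficiency by design is possible if and only if $p=o(n^{3/2})$.*

The threshold in (i) is familiar from signal detection and from many weak instruments (Ingster, Tsybakov and Verzelen 2010; Mikusheva and Sun 2022). For fixed $r>0$, it allows $p=o(n^2)$.

## 7 Conclusion

A covariate need not be known at assignment to be balanced. It is enough that it is reported with delay $o(n)$ and that something known at assignment predicts it with an edge of larger order than $n^{-1/2}$. The edge condition is necessary, and the cost to other covariates is known exactly.

Several gaps remain. The training sizes in the two parts of Theorem 4.3 differ by a constant factor. Theorem 5.1 loses a logarithm, and its design uses the covariate law. We have not treated delays comparable to the enrollment period, or the finite-sample choice of $\kappa_n$.

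---

# Supplementary Material

## A Auxiliary Results

We use two standard facts about martingale differences $\xi_1,\dots,\xi_k$.

**(M)** (Hall and Heyde 1980, Chapters 3–4.) Consider an array with $k\to\infty$ and uniformly bounded conditional fourth moments. If the average conditional variance tends to $1$ in probability, then $k^{-1/2}\sum\xi_i\xrightarrow{d}N(0,1)$. If the conditional variances tend to $1$ uniformly, the normalized partial sum process converges to standard Brownian motion.

**(F)** (Freedman 1975.) If $|\xi_i|\le b$ and the conditional variances sum to at most $\sigma^2$, then
$$
P\Big(\sum\xi_i\ge z\Big)\le\exp\{-z^2/(2\sigma^2+2bz/3)\},\qquad z>0 .
$$

Let $e_i=e_i^++Z_ie_i^-$ be the centered observed outcome. For a function $t$ of $U$, put
$$
d_i(t)=Z_i\{e_i-t(U_i)\}-\langle g_i,m-t\rangle,\qquad H_t=2E\{(e^+-t)e^-\mid U\}.
$$

**Lemma A.1.** *Suppose Assumption 1 holds.*

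*(i) If $\Delta_n(1)=O_p(\sqrt n)$ and $\sum_i\langle g_i,e^-\rangle=o_p(n)$, then*
$$
\sqrt n(\widehat\tau-\tau)=\{2+o_p(1)\}\,n^{-1/2}\sum_iZ_ie_i+o_p(1).
$$

*(ii) Let $l=o(n)$, and let $t$ be $\mathcal F_l$-measurable with $\|t^2\|$ bounded by a constant. If*
$$
\sum_{i>l}\{\langle g_i,H_t\rangle-\langle g_i,m-t\rangle^2\}=o_p(n),
$$
*then $2\sum_{i>l}d_i(t)/\sqrt{nV(t)}\xrightarrow{d}N(0,1)$.*

*Proof.* Let $\bar e=n^{-1}\sum e_i$. When both arms are nonempty, direct calculation gives
$$
\widehat\tau-\tau=\frac{2n}{n^2-\Delta_n(1)^2}\Big\{\sum_iZ_ie_i-\bar e\,\Delta_n(1)\Big\}.
$$
Since $E(e_i\mid\mathcal F_{i-1})=\langle g_i,e^-\rangle$, we have $\bar e=o_p(1)$. This proves (i).

For (ii), note that $Z(e-t)=Z(e^+-t)+e^-$. Its conditional mean is $\langle g_i,m-t\rangle$, and its conditional second moment is
$$
E[\{e_i-t(U_i)\}^2\mid\mathcal F_{i-1}]=V(t)/4+\langle g_i,H_t\rangle. \tag{A.1}
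$$
Since $V(t)\ge1/B$, fact (M) applies to $2d_i(t)/\sqrt{V(t)}$. ∎

*Proof of Proposition 2.1.* By (1) and equal allocation,
$$
\sum_i\langle g_i,h\rangle=\Delta_n(h)+O_p(\sqrt n)=o_p(n)
$$
for every square-integrable $h$. Apply this to $E(e^-\mid U)$, $H_m$ and $H_0$. Part (i) follows from Lemma A.1 with $t=m$, because $\sum Z_ie_i=\sum d_i(m)+\Delta_n(m)$. If $\Pi m=0$, then $\sum Z_ie_i=\sum d_i(0)$, and $t=0$ gives (ii).

For (iii), condition on all early covariates and all assignments. The $W_i$ are then independent, with their conditional laws given $X_i$. Hence the conditional variance of $\Delta_n(m)$ is $\sum_i\operatorname{Var}(m\mid X_i)$. ∎

## B Proofs for Section 4

### B.1 Proofs of Theorems 4.1 and 4.2

Steps 1–5 use only the hypotheses of Theorem 4.2. In these steps we may assume that $\|\widehat m^2\|$ is bounded by a constant. Indeed, replacing $\widehat m$ by zero when $\|\widehat m^2\|$ exceeds a large constant changes the experiment with arbitrarily small probability, and it does not change $I$.

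*Step 1: Calibration.* Put $b=\langle v,\widehat s\rangle$. Since $m$ is centered, $\langle v,m\rangle=c$. Given $\mathcal F_{n_1}$, the calibration units are i.i.d. and assigned by fair coins. Chebyshev's inequality and $0\le\widehat\beta\le1$ show that
$$
\widehat c-c,\qquad \widehat b-b,\qquad \langle v,1\rangle,\qquad \widehat f-f\qquad\text{are all }O_p(n^{-1/2}), \tag{B.1}
$$
where $\widehat f-f$ is a constant function.

Similarly, uniformly in $\beta'\in[0,1]$,
$$
\mathbb E(\widehat e-\beta'\widehat f)^2-\mathbb E\widehat e^{\,2}=\|m-\beta'f\|^2-\|m\|^2+o_p(1).
$$
The constrained minimizer $\beta$ satisfies
$$
\|m-\beta'f\|^2-\|m-\beta f\|^2\ge(\beta'-\beta)^2\|f\|^2 .
$$
Hence
$$
|\widehat\beta-\beta|\,\|f\|=o_p(1). \tag{B.2}
$$
Comparing $\beta$ with $0$ and $1$, and using $\|m-f\|\le\|m-\widehat m\|$, gives $V(s)\le\min\{V(0),V(\widehat m)\}$.

*Step 2: Decomposition of the running imbalance.* Let $A_i=\sum_{j\le i}a_j$, so that $|A_i|\le\kappa_nn$. Define the linear functionals
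$$
M_i(h)=\sum_{n_0<j\le i}\{Z_jh(U_j)-\langle g_j,h\rangle\}.
$$
Since $g_j=a_jv$, formula (2) becomes
$$
\Lambda_i=F_i+\widehat cA_i,\qquad F_i=M_{i-D}(\widehat s)+(b-\widehat b)A_{i-D}. \tag{B.3}
$$
By (B.1), the last term of $F_i$ is $o_p(\sqrt n)$ uniformly in $i$. Also,
$$
M_i(\widehat s)=\widehat\beta M_i(f)+\widehat\beta(\widehat f-f)M_i(1).
$$
The processes $M(f)$ and $M(1)$ are martingales. The conditional variances of their increments are at most $\|f\|^2$ and $1$.

Let $k=\lceil\sqrt{\kappa_n}\,n\rceil+1$, so that $k+D=o(n)$. Doob's inequality, (B.1) and (B.2) give
$$
\max_{n_2\le i\le n}|F_i|=O_p(\sqrt n),\qquad
\max_{n-k\le i\le n}|F_i-M_n(s)|=o_p(\sqrt n). \tag{B.4}
$$

*Step 3: The running imbalance vanishes.* Work on $\{I=1\}$ and put $\gamma=\kappa_n|\widehat c|$. Then $\gamma\ge1/(\kappa_n\sqrt n)$ and $\gamma=O_p(1)$. For $i>n_2$,
$$
\Lambda_i-\Lambda_{i-1}=F_i-F_{i-1}-\gamma\operatorname{sgn}(\Lambda_{i-1}).
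$$
Let $j\ge n_2$ be the smallest index such that $\Lambda_j,\dots,\Lambda_n$ have the same sign. Summing the increments gives
$$
0\le|\Lambda_n|\le|\Lambda_j|+|F_n-F_j|-\gamma(n-j). \tag{B.5}
$$
If $j=n_2$, then $\Lambda_j=F_j$. If $j>n_2$, the sign changes at $j$, so $|\Lambda_j|\le|F_j-F_{j-1}|+\gamma$. In both cases,
$$
\gamma(n-j-1)\le4\max_i|F_i| .
$$
On the other hand, $\gamma(k-1)\ge\sqrt{n/\kappa_n}$. By (B.4), we therefore have $n-j<k$, and so $j>n_2$, outside an event of vanishing probability. The second bound in (B.4) and (B.5) now give $I\Lambda_n=o_p(\sqrt n)$.

On $\{I=0\}$ we have $A_n=0$. Also, $(c-\widehat c)A_n=o_p(\sqrt n)$. Hence (B.3) and (B.4) yield
$$
\sum_i\langle g_i,m\rangle=cA_n=-IM_n(s)+o_p(\sqrt n).
$$
The first $n_0$ units contribute $O_p(\sqrt{n_0})$ to the left sides below. Therefore
$$
\Delta_n(m)=M_n(m-Is)+o_p(\sqrt n),\qquad
\sum_iZ_ie_i=\sum_{i>n_0}d_i(Is)+o_p(\sqrt n). \tag{B.6}
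$$

*Step 4: Normal limit.* We have $|g_i|\le2\kappa_n\to0$, and
$$
\Delta_n(1)=\langle v,1\rangle A_n+O_p(\sqrt n)=O_p(\sqrt n).
$$
Thus all conditions on the design in Lemma A.1 hold. If $P(I=1)\to1$, apply the lemma with $t=s$ and $l=n_0$.

If $n_1=o(n)$, let $I^\circ=\mathbf 1\{\kappa_n^2\sqrt n|c|\ge1+\Upsilon\}$, which is $\mathcal F_{n_1}$-measurable. Since $\Upsilon$ is independent of $(c,\widehat c)$,
$$
P(I\ne I^\circ)\le E\min\{1,\kappa_n^2\sqrt n\,|\widehat c-c|\}\to0 .
$$
The sums of $d_i(0)$ and of $d_i(s)$ over $n_0<i\le n_1$ are $O_p(\sqrt{n_1})$. Apply the lemma with $t=I^\circ s$ and $l=n_1$.

In both cases, (B.6) gives $\sqrt{n/V(Is)}\,(\widehat\tau-\tau)\xrightarrow{d}N(0,1)$.

*Step 5: Variance estimation.* For $t=0$ and $t=s$, (A.1) and Chebyshev's inequality for martingales give
$$
\frac4n\sum_{i>n_0}\{e_i-t(U_i)\}^2=V(t)+o_p(1).
$$
The averages of $e_i$, $Z_ie_i$ and $Z_i$ are $o_p(1)$, so $\bar Y_a-EY(a)=o_p(1)$. By (B.1), (B.2) and Markov's inequality,
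$$
n^{-1}\sum_{i>n_0}(\widehat s-s)^2(U_i)=o_p(1).
$$
The triangle inequality in the empirical $L_2$ norm gives $\widehat V-V(Is)=o_p(1)$. Since $V(Is)\ge1/B$, Theorem 4.2 follows.

*Step 6: Efficiency.* Under the hypotheses of Theorem 4.1, (B.1) gives $P(I=1)\to1$. Also, $\|m-s\|\le\|m-\widehat m\|=o_p(1)$. Chebyshev's inequality given $\mathcal F_{n_0}$ shows that $M_n(m-s)=o_p(\sqrt n)$. Theorem 4.1 follows from (B.6) and Step 4. ∎

### B.2 Proof of Corollary 4.1

For large $n$, take $n_0=n_1=\lceil\sqrt n\rceil$ and $\kappa_n=1/\log n$. Under fair coins,
$$
m=E(Y\mid U)-EY,\qquad \Pi m=E(Y\mid X)-EY .
$$
Stone (1977) gives nearest-neighbor regression estimators on Euclidean spaces that are $L_4$-consistent whenever $EY^4<\infty$. Subtracting the sample mean yields $L_4$-consistent estimators $\widehat m$ of $m$ and $\widehat\mu$ of $\Pi m$.

With $\widehat v=\operatorname{sgn}\widehat\mu$, the edge satisfies $c\ge E|\Pi m|-2\|\widehat\mu-\Pi m\|$. Thus Theorem 4.1 applies when $\Pi m\ne0$. Equal allocation follows from the bounds at the start of Step 4. The last assertion is Proposition 2.1(ii). ∎

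### B.3 Proof of Theorem 4.3

For (ii), choose $t_n\to\infty$ so slowly that $\sup_QP_Q(\sqrt n|c|\le t_n)\to0$. Take $n_1=\lfloor n/4\rfloor$ and $\kappa_n=\min(1/4,t_n^{-1/4})$. Theorem 4.1 then applies along every sequence $Q_n\in\mathcal Q_n$.

For (i), choose $\eta_n\to0$ with $\eta_n\ge n^{-1/2}$ and
$$
\sup_QP_Q\{|\Delta_n(m)|>\eta_n\sqrt n\}\to0 .
$$
Put $k=\lceil\eta_nn\rceil$. All limits below are uniform over $\mathcal Q_n$.

*Step 1: Simulating the design.* To generate unit $i$ of the trial, read units assigned by fair coins, and accept each with probability $\{1+Zg_i(X)\}/2$. The overall acceptance probability is $1/2$. The first accepted unit has exactly the conditional law prescribed by the design. With probability tending to one, $3n$ units suffice for the whole trial. The learner thereby obtains the functions $g_i$ for $n-k<i\le n$, and their average $\bar g$. Put $c_i=\langle g_i,m\rangle$.

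*Step 2: Choosing the instrument.* On $n$ further units, estimate each $c_i$ by the average $\widehat c_i$ of $g_i(X)\widehat e$, where $\widehat e$ is the outcome minus its arm mean. Replacing $\widehat e$ by $e$ changes all these averages by $O_p(n^{-1/2})$ simultaneously. After this replacement, Markov's inequality for fourth moments bounds the probability of an error above $n^{-1/8}/2$ by $O(n^{-3/2})$ for each $i$. A union bound gives $\max_i|\widehat c_i-c_i|\le n^{-1/8}$ with probability tending to one. We work on this event.

If some $|\widehat c_i|$ exceeds $2n^{-1/8}$, return that $g_i$. Its edge is at least $n^{-1/8}$ in absolute value. Otherwise return $\bar g$. In the second case the event $\mathcal E=\{\max_i|c_i|\le3n^{-1/8}\}$ holds. It remains to show, for fixed $L$, that
$$
P\big(\mathcal E,\ \sqrt n\,|\langle\bar g,m\rangle|\le L\big)\to0. \tag{B.7}
$$

*Step 3: Anti-concentration.* Put $\xi_i=Z_im(U_i)-c_i$ if $|c_i|\le3n^{-1/8}$. Otherwise let $\xi_i$ be $m(U_i)$ times an independent fair sign. These are martingale differences with bounded conditional fourth moments. Their conditional variances lie in $[\|m\|^2-9n^{-1/4},\|m\|^2]$.

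Apply (M) along arbitrary sequences of distributions and of histories up to time $n-k$. It follows that the conditional distribution function of $\sum_{i>n-k}\xi_i/(\sqrt k\,\|m\|)$ given $\mathcal F_{n-k}$ converges uniformly to $\Phi$.

On $\mathcal E$,
$$
\Delta_n(m)=\Delta_{n-k}(m)+\sum_{i>n-k}\xi_i+k\langle\bar g,m\rangle .
$$
Outside an event of vanishing probability, the event in (B.7) therefore implies
$$
\Big|\Delta_{n-k}(m)+\sum_{i>n-k}\xi_i\Big|\le\eta_n\sqrt n+Lk/\sqrt n=o(\sqrt k).
$$
By the conditional normal limit, this has vanishing probability. ∎

### B.4 Proof of Theorem 4.4

Write $\Delta_i=\Delta_i(m)$, $\epsilon_i=\operatorname{sgn}\Delta_{i-1}$ and $\zeta_i=\epsilon_iZ_im(U_i)$. Then
$$
|\Delta_i|\ge\epsilon_i\Delta_i=|\Delta_{i-1}|+\zeta_i,
$$
with equality unless the sign changes at step $i$. At a sign change, $|\Delta_i|\le|m(U_i)|$.

Let $\Gamma=\max_{0\le j\le n}\sum_{i>j}\zeta_i$. Summing from an arbitrary index, and from the last sign change (or from $0$ if there is none), gives
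$$
\Gamma\le|\Delta_n|\le\Gamma+\max_i|m(U_i)|=\Gamma+O_p(n^{1/4}).
$$

By (1), $|E(\zeta_i\mid\mathcal F_{i-1})|\le\kappa E|\Pi m|$. For the stated coin, this conditional mean equals $-\kappa E|\Pi m|$. With $\xi_i=\zeta_i-E(\zeta_i\mid\mathcal F_{i-1})$, we obtain
$$
\Gamma\ge\max_{0\le j\le n}\Big\{\sum_{i>j}\xi_i-\kappa(n-j)E|\Pi m|\Big\},
$$
with equality for that coin.

The $\xi_i$ have conditional variances $\|m\|^2-O(1/n)$. By (M) and time reversal, the right side divided by $\sqrt n\|m\|$ converges in distribution to $\sup_{u\le1}(B_u-\kappa\lambda u)$. The reflection formula for Brownian motion with drift gives the distribution function in (3). ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

*Step 1: Kernels extracted from a design.* Let $G(x)=\sum_{i\le n}g_i(x)$, and put
$$
\eta_i(x)=E\{G(x)\mid\mathcal F_i\}-E\{G(x)\mid\mathcal F_{i-1}\}.
$$
We use regular conditional distributions, so all such functions are jointly measurable. By (1), $\Delta_n(h)-\langle G,h\rangle$ is a sum of martingale differences. The $i$-th increment of the martingale $E\{\Delta_n(h)\mid\mathcal F_i\}$ is therefore
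$$
\delta_i=Z_ih(U_i)-\langle g_i-\eta_i,h\rangle .
$$
Define the nonrandom kernel
$$
R^{(i)}(u,x)=E[Z_i\{g_i(x)-\eta_i(x)\}\mid U_i=u].
$$
Then $E(Z_i\delta_i\mid U_i)=(h-R^{(i)}h)(U_i)$. Orthogonality of the increments and Jensen's inequality give
$$
E\Delta_n(h)^2\ge\sum_iE\delta_i^2\ge\sum_i\|h-R^{(i)}h\|^2. \tag{C.1}
$$

*Step 2: Sizes of the kernels.* Fix $1\le l\le n$. For $i>n-l$ we have $|R^{(i)}|\le1+2(n-i)\le2l$. At most $l-1$ terms of $G(x)$ are not $\mathcal F_{n-l}$-measurable. Also, $g_i(x)$ is orthogonal to $\eta_i(x)$. Hence
$$
\sum_{i>n-l}E\{R^{(i)}(U,x)^2\}\le l+E\operatorname{Var}\{G(x)\mid\mathcal F_{n-l}\}\le l+(l-1)^2\le l^2 .
$$
For $2^{j+1}\le n$, let $\bar R_j$ be the average of $R^{(i)}$ over the block $2^j\le n-i+1<2^{j+1}$. Taking $l=2^{j+1}$ and using convexity shows that $\bar R_j\in\mathcal R_{2^{j+2}}$.

Set $R_k=0$ for $k<4$, and $R_k=\bar R_j$ for $2^{j+2}\le k<2^{j+3}$. By convexity and (C.1),
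$$
\sum_{k<n}\|h-R_kh\|^2\le4\|h\|^2+4\sum_j2^j\|h-\bar R_jh\|^2\le4\|h\|^2+4E\Delta_n(h)^2 .
$$
This proves (i).

*Step 3: A design built from kernels.* Now put $R^{(i)}=R_{\lfloor(n-i)/L\rfloor}$. The design maintains a function $S_i(x)$, starting from $S_0=0$. Let $-g_i(x)$ be $S_{i-1}(x)$ clipped to $[-\kappa,\kappa]$. When $W_i$ is reported, update
$$
S_i=S_{i-1}+g_i+\xi_i,\qquad
\xi_i(x)=Z_iR^{(i)}(U_i,x)-\langle g_i,R^{(i)}(\cdot,x)\rangle .
$$
For each $x$, the $\xi_i(x)$ are martingale differences by (1). The recursion is odd in $(Z_1,\dots,Z_n)$, so $E\Delta_n(h)=0$.

By Fubini's theorem,
$$
\langle\xi_i,h\rangle=Z_i(R^{(i)}h)(U_i)-\langle g_i,R^{(i)}h\rangle .
$$
With $h_i=h-R^{(i)}h$, summation gives the exact identity
$$
\Delta_n(h)=\sum_i\{Z_ih_i(U_i)-\langle g_i,h_i\rangle\}+\langle S_n,h\rangle. \tag{C.2}
$$
This is an operator version of the scalar representation of Zhang, Ma and Xin (2026). The sum in (C.2) is a martingale with second moment at most $\sum_i\|h_i\|^2$. By the Minkowski and Cauchy–Schwarz inequalities, (ii) follows once we show that $E\|S_n\|^2\le1$.

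*Step 4: The remainder.* Fix $x$ and put $\nu_i=(S_i(x)-\kappa)_+$. Since $S_{i-1}(x)+g_i(x)\le\nu_{i-1}$,
$$
\nu_i\le(\nu_{i-1}+\xi_i(x)-\kappa)_+ .
$$
This is the queueing recursion of Lindley (1952). Since $\xi_n=0$, iteration gives
$$
S_n(x)\le\nu_{n-1}\le\max_{0\le k<n}\sum_{i=n-k}^{n-1}\{\xi_i(x)-\kappa\}.
$$
In the $k$-th sum, $|\xi_i(x)|\le2k/L$, and the conditional variances add up to at most $k^2/L$. By (F) with $z=\kappa k$, that sum is positive with probability at most $\exp(-3\kappa^2L/10)\le(2n)^{-5}$.

The same argument applies to $-S_n(x)$, so $P\{S_n(x)\ne0\}\le(2n)^{-4}$. Also, $|S_n(x)|\le\sum_i|\xi_i(x)|\le n^2$. Thus $ES_n(x)^2\le1$ for every $x$, which proves (ii).

Finally, (i) gives the minimax lower bound. Since $R_0=0$, (ii) gives
$$
E\Delta_n(h)^2\le(2L+2)\sum_{k<n}\|h-R_kh\|^2,
$$
and the minimax upper bound follows. ∎

### C.2 Proof of Corollary 5.1

Suppose $h\ne0$ and $\Pi h=0$. Then $\Delta_n(h)$ is a martingale whose squared increments $h(U_i)^2$ are i.i.d. and integrable. The Lindeberg form of the martingale central limit theorem gives $n^{-1/2}\Delta_n(h)\xrightarrow{d}N(0,\|h\|^2)$. This proves necessity.

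For sufficiency, let $P_{\mathcal H}$ be the orthogonal projection onto $\mathcal H$, and let $\varphi_1,\varphi_2,\dots$ be an orthonormal basis of $\mathcal H$. Pad the basis with zeros if it is finite. Completeness says that no nonzero element of $\mathcal H$ is orthogonal to all bounded functions $v(X)$. Hence the projections $P_{\mathcal H}v$ are dense in $\mathcal H$.

For $l\le j$, choose bounded functions $v_{jl}(x)$ and $t_{jl}(u)$ with
$$
\|P_{\mathcal H}v_{jl}-\varphi_l\|\le j^{-2},\qquad \|t_{jl}-\varphi_l\|\le j^{-2}.
$$
The bounded kernel $R^{[j]}(u,x)=\sum_{l\le j}t_{jl}(u)v_{jl}(x)$ satisfies
$$
\Big\|R^{[j]}h-\sum_{l\le j}\langle h,\varphi_l\rangle\varphi_l\Big\|\le3\|h\|/j,\qquad h\in\mathcal H .
$$
Let $R_k=R^{[j]}$ for the largest $j\le k$ with $R^{[j]}\in\mathcal R_k$, and let $R_k=0$ if there is none. Then $\|h-R_kh\|\to0$ for each $h\in\mathcal H$. Since $n/L\to\infty$, Theorem 5.1(ii) gives $E\Delta_n(h)^2=o(n)$.

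For $D>0$, deal the units cyclically into $D+1$ streams and run this design separately in each. The combined design has delay $D$. The stream imbalances are independent and centered, and the stream lengths diverge. Their second moments therefore add up to $o(n)$. ∎

### C.3 Proof of Theorem 5.2

Write $h=rh_1+\sqrt{1-r^2}\,h_2$, where $h_1=\Pi h/r$. The functions $h_1,h_2$ are orthonormal, and $\Pi h_2=0$. Put $C(t,t')=n^{-1}E\{\Delta_n(t)\Delta_n(t')\}$. By (1), $C(h_2,h_2)=1$, so $K\ge1$.

Both $C$ and $K\langle\cdot,\cdot\rangle-C$ are positive semidefinite. Apply the Cauchy–Schwarz inequality to each and add:
$$
K\langle h,h_2\rangle\le\sqrt{C(h,h)}+\sqrt{\{K-C(h,h)\}(K-1)} .
$$
Choose angles in $[0,\pi/2]$ with $C(h,h)=K\cos^2\alpha$, $1=K\cos^2\alpha_0$ and $r=\sin\vartheta$. The inequality becomes $\cos\vartheta\le\cos(\alpha-\alpha_0)$, so $\alpha\le\alpha_0+\vartheta$. Hence
$$
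\sqrt{C(h,h)}\ge\sqrt K\cos(\alpha_0+\vartheta)=\sqrt{1-r^2}-r\sqrt{K-1}.
$$

For attainment, take the bounded kernel $R(u,x)=\{h_1(u)+\sqrt{K-1}\,h_2(u)\}h_1(x)$. If $t=\theta_1h_1+\theta_2h_2+t'$ with $t'$ orthogonal to $h_1$ and $h_2$, then
$$
t-Rt=(\theta_2-\theta_1\sqrt{K-1})h_2+t' .
$$
Thus $\|t-Rt\|^2\le K\|t\|^2$, and $\|h-Rh\|^2$ equals the right side of (4). Apply Theorem 5.1(ii), with $R_k=R$ when $R\in\mathcal R_k$ and $R_k=0$ otherwise. Only $O(\log n)$ terms use the zero kernel. ∎

## D Proofs for Section 6

### D.1 Proof of Proposition 6.1

For (i), let $R(u,x)=(A^{-1})_{wx}$, where $w$ is the late component of $u$. This bounded kernel satisfies $Rh=h$ for every function $h$ of $W$. Choose $R_k$ as at the end of Section C.3. Only $O(\log n)$ terms in Theorem 5.1(ii) are then nonzero.

For (ii), the kernel $\sum_{j\le J}r_j^{-1}\varphi_j(w)\psi_j(x)$ lies in $\mathcal R_k$ when $CJ^{2a+1}\le k$, for a constant $C$. Its squared error on $\mathcal H$ is at most $(J+1)^{-2\alpha}$. Taking the largest such $J$ for each $k$ and summing over $k<n$ gives the upper bound.

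Conversely, Bessel's inequality gives $\sum_jr_j^{-2}\|R\varphi_j\|^2\le n$ for every $R\in\mathcal R_n$. Take $J=\lceil C'n^{1/(2a+1)}\rceil$ with $C'$ large. The average of $\|R\varphi_j\|^2$ over $J<j\le2J$ is then at most $1/4$. By Minkowski's inequality, the average of $\|\varphi_j-R\varphi_j\|^2$ is at least $1/4$. Since $(2J)^{-\alpha}\varphi_j\in\mathcal H$ for these $j$, we get $\omega_n(\mathcal H)\ge n(2J)^{-2\alpha}/4$. ∎

### D.2 Proof of Proposition 6.2

The score $m=W$ is known. By Theorem 4.3, it suffices to decide weak predictability from $N\asymp n$ units.

*Part (i).* Suppose $nr^2/\sqrt p\to\infty$. Let $\widehat\theta=N^{-1}\sum X_jW_j$ and $\widehat v(x)=\operatorname{sgn}(\widehat\theta^\top x)$. The edge is
$$
c=\sqrt{2/\pi}\;\theta^\top\widehat\theta/|\widehat\theta| .
$$
We have $E\widehat\theta=\theta$, $\operatorname{Var}(\theta^\top\widehat\theta)\le3r^2/N$ and $E|\widehat\theta|^2\le r^2+3p/N$. Hence $\theta^\top\widehat\theta/r^2\to1$ in probability, and
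$$
\frac1{nc^2}=O_p\Big(\frac1{nr^2}+\frac p{n^2r^4}\Big)=o_p(1)
$$
uniformly in $\theta$.

Now suppose $nr^2/\sqrt p$ is bounded along a subsequence. Let $Q_0$ make $X$ and $W$ independent and standard normal, and let $\ell_\theta$ be the likelihood ratio of one unit with respect to $Q_0$. Gaussian integration gives $E_0(\ell_\theta\ell_{\theta'})=(1-\theta^\top\theta')^{-1}$.

Draw $\theta$ and $\theta'$ independently and uniformly from $\{\pm r/\sqrt p\}^p$. For $N=5n$ units, the likelihood ratio of this mixture has second moment
$$
E(1-\theta^\top\theta')^{-N}\le Ee^{2N|\theta^\top\theta'|}\le2\exp(2N^2r^4/p)=O(1).
$$
The mixture is therefore contiguous to $Q_0^N$.

Suppose a weak predictor $\widehat v$ could be learned from $4n$ units. On the remaining $n$ units, the statistic $n^{-1/2}|\sum\widehat v(X_j)W_j|$ would be $O_p(1)$ under $Q_0$ and would diverge under the mixture. This contradicts contiguity.

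*Part (ii).* Let $\widehat v$ equal $\chi$ on the categories seen in training, and zero elsewhere. Its edge is the fraction of categories seen. Until half of them are seen, each unit is new with probability at least $1/2$. Thus $c\ge\min\{1/2,N/(4p)\}$ with probability tending to one. This suffices when $p=o(n^{3/2})$.

Now suppose $p\ge\epsilon n^{3/2}$ along a subsequence, and draw $\chi$ uniformly. For any learner using $4n$ units, the seen categories contribute at most $4n/p$ to $|c|$. Given the data, the values of $\chi$ on the unseen categories are a uniform permutation of signs whose sum is at most $4n$ in absolute value. Their contribution to $c$ has conditional mean at most $4n/p$ in absolute value, and conditional variance $O(1/p)$. Hence $c=O_p(n^{-1/2})$, and weak predictability fails. ∎
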